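# Sample-Path Coverage in Policy Optimization: Growth Rates, Locality, and the Limits of Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for distributed natural policy gradient (NPG) in partially observable Markov decision processes (POMDPs) depend on the sample-path coverage $\kappa_r$ of the iterates. We ask how large the algorithm itself can make this coefficient, and whether another update or a regularizer can keep it small. Starting from the uniform policy with $\kappa_0\le2$, exact NPG reaches $\log\kappa_r=\Theta(H^2)$ in the worst case, where $H$ is the horizon. Among all consistent, monotone, local update rules, the best worst case is $(1+o(1))H\log H$, and a two-speed variant of NPG attains it. The same lower bound holds for every useful per-step regularizer. This loss of coverage has a real cost. On a single instance, policy mirror descent with any mirror map and any regularization weight has error floor $\exp(-O(\sqrt{\log(1/\delta)}))$ under on-policy error $\delta$, which exceeds every power of $\delta$. In contrast, a log-barrier averaged over the trajectories of the initial policy preserves coverage.

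**Keywords:** partially observable Markov decision process, concentrability, policy mirror descent, regularization

## 1 Introduction

Policy optimization improves a policy using trajectories generated by that same policy. It can therefore only learn about the histories that it continues to visit. Zhang, Salgia and Chi [17] quantify this for POMDPs through the *sample-path coverage*
$$\kappa_r=\mathbb E^{\pi^\star}\left[\frac{d\mathbb P^{\pi^\star}}{d\mathbb P^{\pi_r}}\right].$$
In their analysis of distributed NPG, an on-policy regression error $\delta$ costs $\sqrt{\kappa H\delta}$ in value, where $\kappa$ is the average of $\kappa_r$ over the run. Using $M$ agents divides the statistical part of $\delta$ by $M$, which gives a linear speedup.

However, $\kappa_r$ is produced by the algorithm. A user can arrange for $\kappa_0$ to be small, but has no direct control over its later values. In their Appendix C.1.2, the authors identify $\log\kappa_r$ as a Rényi divergence and suggest that information-theoretic regularization might reduce it. This leads to our question:

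*How much coverage must policy optimization destroy on its way to the optimum, if we are free to choose the update rule and the regularizer?*

### 1.1 Contributions

- *Growth rates:* We determine the worst-case growth of $\kappa_r$ for NPG. We also determine the minimax growth over a class of rules that contains every per-step mirror map and step-size schedule (Table 1).
- *Algorithm:* A mixture of a fast and a slow softmax attains the minimax growth, including its leading constant, and keeps the $O(1/r)$ rate of NPG.
- *Regularization:* No per-step regularizer keeps $\kappa$ bounded. Regularized mirror descent has no error floor polynomial in $\kappa_0$, $H$ and $\delta$, for any such regularizer. Changing the distribution under which the regularizer is averaged restores coverage.

| Method | Worst-case $\log\kappa$, given $\kappa_0\le 2$ | Result |
|---|---|---|
| NPG | $\Theta(H^2)$ | Theorem 1 |
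| Best consistent local rule | $(1+o(1))H\log H$ | Theorem 2 |
| Any useful per-step regularizer | $\ge(1-o(1))H\log H$ | Theorem 3 |
| Path barrier | $\le H\log 2$; Rényi order $3/2$ stays $\le\log2$ | Proposition 1 |

Table 1: Growth of coverage with two actions, exact values and a uniform initial policy.

### 1.2 Related Work

**Concentrability of the iterates.** Analyses of NPG with function approximation commonly assume coverage along the whole run [4, 15, 17], or obtain it from an exploratory restart distribution [1, 9]. Hu, Ji and Telgarsky [7] prove that actor-critic stays in a KL ball around an optimal policy. Theorem 1 shows that Rényi divergences of every order above one behave very differently.

**Coverage collapse.** The closest work is that of Huang et al. [8] on contextual bandits. They show that REINFORCE can lose coverage exponentially, with or without KL regularization. They also show that approximate policy mirror descent is coverage-preserving for linear softmax policies. We show that, with many steps and random transitions, mirror descent loses coverage as well, whatever the mirror map. Liu [11] studies a different ratio under stochastic transitions, namely how well a reference policy covers the KL-regularized optimum.

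**Techniques.** Chains in which a state is misled until its successors have been learned appear in the lower bound of Li et al. [10] for vanilla policy gradient. Our upper bounds reuse the NPG regret argument of [1]. Lemma 2 is a discrete-time analogue, for general mirror maps, of the correspondence between the NPG flow and entropy-regularized optima [12]. The inequality behind Proposition 1 is the classical optimality condition for logarithmic utility [3]. The two ways of averaging a KL penalty that we separate were compared empirically in [14].

## 2 Problem Formulation

**Notations.** Logarithms are natural unless a base is shown. We fix an order $\alpha\in(1,\infty)$. Constants in $O(\cdot)$ may depend on $\alpha$ only.

**The POMDP Model.** We consider an undiscounted POMDP with finite state, action and observation spaces, $|\mathcal A|\ge2$, and steps $h=0,\dots,H-1$. Rewards are nonnegative and sum to at most one on every trajectory. A policy maps each history $z_h=(o_0,a_0,\dots,o_h)$ to a distribution over $\mathcal A$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for its value, action-value and advantage functions, and $\mathbb P^\pi$ for the law of the observable trajectory. Without an argument, $V^\pi$ is the expected return.

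The posterior of the hidden state given a history does not depend on the policy. Histories are therefore the states of a finite-horizon MDP, so the policy improvement theorem and the performance difference lemma [9] apply. Throughout, $\pi_0$ is uniform, $\pi^\star$ is optimal and $\mathbb P^\star=\mathbb P^{\pi^\star}$.

**Definition 1 (Coverage).** Let
$$D_\alpha(\pi)=\frac1{\alpha-1}\log\mathbb E^{\pi^\star}\left[\left(\frac{d\mathbb P^\star}{d\mathbb P^\pi}\right)^{\alpha-1}\right],$$
so that $\log\kappa_r=D_2(\pi_r)$. An instance is *well covered* if it has two actions and $\kappa_0\le2$ for some optimal policy.

Data processing [13] gives, for every event $E$ with $\mathbb P^\star(E)>0$,
$$D_\alpha(\pi)\ge\log\frac1{\mathbb P^\pi(E)}-\frac{\alpha}{\alpha-1}\log\frac1{\mathbb P^\star(E)}.\tag{1}$$

## 3 Algorithm Design

Write $Q_r=Q^{\pi_r}$. When $\mathcal A=\{0,1\}$, the *gap* at a history $z$ is $\Gamma_r(z)=Q_r(z,1)-Q_r(z,0)$.

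### 3.1 Local Update Rules

**Definition 2 (Local Rule).** A local rule is a sequence of functions $F_r:[-1,1]^r\to[0,1]$, each nondecreasing in every argument, with $F_0=1/2$. It plays
$$\pi_r(1|z)=F_r\big(\Gamma_0(z),\dots,\Gamma_{r-1}(z)\big).$$
It is *consistent* if $\inf_rF_r(-g,\dots,-g)=0$ for every $g\in(0,1]$.

The functions may depend on $H$ and need not be continuous. Consistency only requires that a permanently worse action be abandoned in a one-step problem. Local rules include policy mirror descent with any mirror map and step-size schedule, its heavy-ball variants, policy iteration, and conservative policy iteration with a fixed schedule. They exclude rules that treat different depths differently, such as the backward sweep of [2].

For $\lambda>0$, let
$$\mu_r^\lambda(a|z)\propto\exp\Big(\lambda\sum_{s<r}Q_s(z,a)\Big).$$
Exact **NPG** for tabular softmax policies over histories is $\pi_r=\mu_r^\eta$. We define **two-speed NPG** by
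$$\pi_r=(1-\beta)\,\mu_r^\eta+\beta\,\mu_r^{\beta\eta},\qquad\beta=\frac1{H\log_2|\mathcal A|}.\tag{2}$$
Both components use the same accumulated critic, so (2) needs no additional evaluation or communication.

### 3.2 Regularization

**Definition 3 (Per-step Regularizer).** A per-step regularizer is a lower semicontinuous, strictly convex function $f:[0,1]\to[0,\infty]$ that is finite on $(0,1)$ and satisfies $f(1/2)=0$. With weight $\tau\ge0$, it defines the objective
$$V^\pi-\tau\,\mathbb E^\pi\sum_hf\big(\pi(1|Z_h)\big).\tag{3}$$

Examples include the KL divergence to $\pi_0$ in either direction, and the $\chi^2$, Hellinger and Tsallis divergences. Define
$$f^*(y)=\max_p\{py-f(p)\},\qquad\sigma(y)=\arg\max_p\{py-f(p)\}.$$
Then $\sigma=(f^*)'$ is continuous and nondecreasing, with $f^*(0)=0$, $\sigma(0)=1/2$ and $\sigma(-\infty)=0$.

**Regularized mirror descent** [16] starts from $Y_0=0$ and iterates
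$$\pi_r(1|z)=\sigma(Y_r(z)),\qquad Y_{r+1}(z)=(1-\eta_r\tau)Y_r(z)+\eta_r\widehat\Gamma_r(z).\tag{4}$$
Here $\widehat\Gamma_r$ estimates the gap $\Gamma_r$ of the regularized Q-function of $\pi_r$. The KL divergence gives NPG when $\tau=0$, and entropy-regularized NPG [5] when $\tau>0$.

Rescaling $f$ only rescales $\eta_r$ and $\tau$, so in (4) we normalize $\sigma(-1)=1/4$. We call $(f,\tau,(\eta_r))$ *admissible* if $0<\eta_r\le1$ and $\eta_r\tau\le1$ for all $r$.

## 4 Main Results with Discussion

All bounds on $D_\alpha$ hold for every choice of the optimal policy.

### 4.1 Growth of Coverage

**Theorem 1 (NPG).** *Run exact NPG with $\eta\in(0,1]$.*

*(a) In every POMDP and every round,*
$$D_\alpha(\pi_r)\le D_\alpha(\pi_0)+(\log|\mathcal A|+\eta)\frac{H(H-1)}2.$$

*(b) For every $H\ge2$, there is a well-covered instance on which, at round $r=\lceil2H/\eta\rceil$,*
$$D_\alpha(\pi_r)\ge\frac{\log2}{2}H^2-O(H\log H).$$

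For two actions, the leading constants agree as $\eta\to0$. The uniform policy has $\kappa_0\le2^H$ on every two-action instance, so an NPG iterate can cover the optimum far worse than random play ever does.

**Theorem 2 (Minimax Growth over Local Rules).**

*(a) For every large $H$, there is a single well-covered instance on which every consistent local rule has a round $r$ with*
$$D_\alpha(\pi_r)\ge H\log H-H\log\log H-O(H).\tag{5}$$

*(b) In every POMDP, two-speed NPG with $\eta\in(0,1]$ satisfies, for all $r\ge1$,*
$$D_\alpha(\pi_r)\le D_\alpha(\pi_0)+H\log\big(11H\log_2|\mathcal A|\big),\qquad V^\star-V^{\pi_r}\le\frac Hr\Big(\frac{2\log|\mathcal A|}\eta+1\Big).$$

**Remark 1 (Interpretation of Theorem 2).** With two actions, (2) is a consistent local rule and $D_\alpha(\pi_0)\le H\log2$. The minimax value of $\sup_r\kappa_r$ is therefore $H^{(1+o(1))H}$. Averaging over rounds does not remove the effect: any run of $R$ rounds that includes the round in (5) has $\kappa\ge\kappa_r/R$.

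### 4.2 Per-step Regularization

The next result concerns the regularized optimum, so it does not depend on the algorithm used to compute it.

**Theorem 3 (Regularized Optima).** *For every large $H$, every per-step regularizer $f$ and every $\tau>0$, at least one of the following holds.*

1. *On some instance of horizon $H$, the maximizer of (3) is $5/6$-suboptimal.*
2. *On some well-covered instance of horizon $H$, the maximizer of (3) satisfies the lower bound (5).*

We call a regularizer and weight *useful* if the first alternative fails.

The events responsible for Theorems 1–3 have exponentially small probability. One might therefore hope that a better analysis could replace $\kappa$ by $\kappa_0$. The next theorem rules this out for all mirror maps at once.

**Theorem 4 (Error Floor for Every Mirror Map).** *For every $\delta\in(0,e^{-128}]$, there is a well-covered instance of horizon $O(\log(1/\delta))$ with the following property. For every admissible $(f,\tau,(\eta_r))$, there are estimates $\widehat\Gamma_r$ such that every round of (4) satisfies*
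$$\mathbb E^{\pi_r}\sum_h\big(\widehat\Gamma_r(Z_h)-\Gamma_r(Z_h)\big)^2\le\delta\qquad\text{and}\qquad V^\star-V^{\pi_r}\ge\exp\Big(-100\sqrt{\log(1/\delta)}\Big).$$

Hence no error floor of the form $\mathrm{poly}(\kappa_0,H)\,\delta^c$ is valid, for any $c>0$. The estimates in the proof are exact except at one state, called the *vault*. There they leave the policy unchanged once the vault has become too rare to observe. This gives a sampling version of the theorem.

**Corollary 1 (Limit on Parallel Speedup).** *Let $M$ agents each collect $T$ on-policy trajectories in total, with $2MT\ge e^{128}$. Take the instance of Theorem 4 with $\delta=1/(2MT)$, and any admissible $(f,\tau,(\eta_r))$. Suppose every state receives the exact update (4) in every round, except that the vault is updated only in rounds when some agent visits it. Then, with probability at least $1/2$, every iterate has suboptimality at least $\exp(-100\sqrt{\log(2MT)})$.*

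**Remark 2 (Scope).** These results do not contradict [17], whose bounds contain $\kappa$. They show that this factor cannot be controlled through the initialization. Our hard instances are fully observed and have polynomially many states, and in each the lost event is a visit to one state. The obstruction thus also affects state-occupancy concentrability in MDPs without restarts.

### 4.3 A Regularizer That Preserves Coverage

Consider the *path barrier*
$$D_{\rm KL}(\mathbb P^{\pi_0}\|\mathbb P^\pi)=\mathbb E^{\pi_0}\sum_hD_{\rm KL}\big(\pi_0(\cdot|Z_h)\,\|\,\pi(\cdot|Z_h)\big).$$
With $\mathbb E^\pi$ in place of $\mathbb E^{\pi_0}$, this would be a per-step regularizer, and Theorems 3 and 4 would apply to it.

**Proposition 1 (Path Barrier).** *In every POMDP and for every $\tau>0$, a maximizer $\pi$ of $V^\pi-\tau D_{\rm KL}(\mathbb P^{\pi_0}\|\mathbb P^\pi)$ satisfies*
$$V^\star-V^\pi\le\tau,\qquad e^{D_2(\pi)}\le\max\frac{d\mathbb P^\star}{d\mathbb P^{\pi_0}}\le|\mathcal A|^H,\qquad D_{3/2}(\pi)\le\log\kappa_0.$$
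*In particular, $\mathbb P^\pi(E)\ge\mathbb P^\star(E)^3/\kappa_0$ for every event $E$.*

## 5 Proof Outline

### 5.1 Growth of Coverage

An optimal action looks bad only to the extent that the policy downstream of it is suboptimal. A regret bound therefore limits the total evidence that can accumulate against it.

**Lemma 1 (Evidence against Optimal Actions).** *Let $B=c\log|\mathcal A|/\eta+1$, with $c=1$ for NPG and $c=2$ for two-speed NPG. Then $V^\star-V^{\pi_r}\le HB/r$ for $r\ge1$. Moreover, if $a^\star$ is optimal at $z_h$, then for all $a$ and $r$,*
$$\sum_{s<r}\big(Q_s(z_h,a)-Q_s(z_h,a^\star)\big)\le(H-h-1)B.$$

NPG exponentiates this evidence at each of $H$ steps. The slow component of (2) barely reacts to it.

For the lower bounds, we place a chain of gates in front of combination locks of length $m$. A lock opens only when the error probability at each of its steps falls to $O(1/m)$. Until then, each gate sees at least as much evidence against proceeding as a lock sees against its wrong action. By monotonicity, all gates close to $O(1/m)$ together. Appendix A gives the details.

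### 5.2 Error Floor

Theorem 4 uses a different mechanism, in which no single action needs to become rare. The vault is reached when at least half of $m^2$ binary choices equal 1, and choosing 1 occasionally triggers a task of length $m$. The cost of learning the task biases every choice by a constant, which hides the vault with probability $1-e^{-\Omega(m^2)}$.

The difficulty is that the choices interact through an arbitrary $\sigma$. We show that the time-weighted values satisfy a monotone Bellman equation, up to an error that does not grow with the number of rounds (Lemma 2). Appendix B gives the details.

## 6 Conclusion and Future Work

Local policy optimization must lose coverage in the worst case, and the smallest possible loss is $H^{(1+o(1))H}$. Per-step regularization does not avoid this loss, whereas a barrier averaged under the initial policy does. Two questions remain open here: the second-order term in Theorem 2, and whether Theorem 4 extends from mirror descent to all local rules.

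## A Growth of Coverage

### A.1 Proof of Lemma 1

Write $V_s=V^{\pi_s}$. Fix a history $z$ and a component $\mu_s=\mu_s^\lambda(\cdot|z)$, and let $\ell_s=\lambda^{-1}\log\langle\mu_s,e^{\lambda Q_s}\rangle$. Jensen's inequality and the identity $\lambda\ell_s=\lambda\langle\mu_{s+1},Q_s\rangle-D_{\rm KL}(\mu_{s+1}\|\mu_s)$ give
$$\langle\mu_s,Q_s\rangle\le\ell_s\le\langle\mu_{s+1},Q_s\rangle.$$
Averaging over the components and applying policy improvement, we obtain
$$V_s(z)\le\langle\pi_{s+1}(\cdot|z),Q_s(z,\cdot)\rangle\le V_{s+1}(z).$$

The terms $\ell_s$ telescope. For every action $a$,
$$\sum_{s<r}\ell_s=\frac1\lambda\log\Big(\frac1{|\mathcal A|}\sum_{a'}e^{\lambda\sum_{s<r}Q_s(z,a')}\Big)\ge\sum_{s<r}Q_s(z,a)-\frac{\log|\mathcal A|}\lambda.$$
The average of $1/\lambda$ over the components is at most $c/\eta$. Hence $\sum_{s<r}(Q_s(z,a)-V_{s+1}(z))\le B-1$. Since $V_r(z)-V_0(z)\le1$, it follows that $\sum_{s<r}A^{\pi_s}(z,a)\le B$.

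The performance difference lemma now gives
$$\sum_{s<r}\big(V^\star(z_h)-V_s(z_h)\big)\le(H-h)B.$$
The first claim follows because $V_s$ is nondecreasing in $s$. For the second, use $Q_s(z_h,a)\le Q^\star(z_h,a^\star)$ and apply the last display at the successors of $(z_h,a^\star)$. ∎

### A.2 Proof of Theorems 1(a) and 2(b)

By Lemma 1, every optimal action satisfies
$$\mu_r^\lambda(a^\star|z_h)\ge e^{-\lambda(H-h-1)B}\,\pi_0(a^\star|z_h).$$
Trajectories in the support of $\mathbb P^\star$ use only optimal actions. For NPG, multiplying over $h$ shows that on this support
$$\frac{d\mathbb P^{\pi_0}}{d\mathbb P^{\pi_r}}\le\exp\Big((\log|\mathcal A|+\eta)\frac{H(H-1)}2\Big).$$

For two-speed NPG, the slow component has
$$\beta\eta HB\le\frac{2\log|\mathcal A|+1}{\log_2|\mathcal A|}\le\log(4e)<\log11.$$
Thus $\pi_r(a^\star|z_h)\ge(\beta/11)\,\pi_0(a^\star|z_h)$, and the likelihood ratio is at most $(11/\beta)^H$. Substituting these bounds into Definition 1 proves both coverage bounds. The convergence rate is part of Lemma 1. ∎

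### A.3 The Gate Instances

In all our instances the state, including the time step, is observed. An *idle* state pays nothing until the episode ends, whatever the actions.

A *lock* of length $m$ with prize $w$ lasts $m$ steps and pays $w$ at its last step if all $m$ actions were 0. Its state records the position and whether a 1 has been played in this lock. A *task* is a sequence of locks whose prizes sum to one, followed by idling.

With probability $1-2^{-H}$ the episode is idle from the start. Otherwise it starts at gate 1. At gate $i\le k$:

- action 0 pays $x<1$ and leads to idling;
- action 1 leads to task $i$ with probability $1-q$, and to gate $i+1$ with probability $q$.

Gate $k+1$ is the *goal*. It pays 1 for either action and leads to idling.

Every optimal policy plays 1 at gates $1,\dots,k$, so $\mathbb P^\star(\text{goal})=2^{-H}q^k$. By (1),
$$D_\alpha(\pi)\ge\sum_{i=1}^k\log\frac1{\pi(1|\text{gate }i)}-O\Big(H+k\log\frac1q\Big).\tag{6}$$
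An optimal policy that is uniform on idle states has likelihood ratio 1 on episodes that start idle, and at most $2^H$ on the others. Hence $\kappa_0\le2$.

### A.4 Proof of Theorem 1(b)

Take $k=H-1$, $q=1/H$ and $x=1-1/H$. Let task $i$ be a single lock of length $m=H-i$, and let $v_s$ be the probability that $\pi_s$ opens it.

Jensen's inequality gives $\log\pi_{s+1}(a|z)-\log\pi_s(a|z)\le\eta A^{\pi_s}(z,a)$. Along the all-zero path of the lock, the advantages sum to $1-v_s$. Therefore
$$\log v_s\le-m\log2+\eta\sum_{j<s}(1-v_j).$$

Let $r=\lceil2H/\eta\rceil$. We claim that $\eta\sum_{s<r}(1-v_s)\ge(m-1)\log2$. If $v_s\ge1/2$ for some $s<r$, this follows from the last display. Otherwise the left side is at least $\eta r/2\ge H$.

At gate $i$ we have $\Gamma_s\le1/H-(1-1/H)(1-v_s)$. Since $\eta r\le3H$,
$$\log\pi_r(1|\text{gate }i)\le\eta\sum_{s<r}\Gamma_s\le3-\Big(1-\frac1H\Big)(H-i-1)\log2.$$
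Summing over $i$ and applying (6) completes the proof. ∎

### A.5 Proof of Theorem 2(a)

Take $m=\lfloor H/\log H\rfloor$, $k=H-8m$, $q=1/4$ and $x=1/2$. Each task consists of eight locks of length $m$ with prize $1/8$.

By induction on the round, a local rule produces policies that depend only on the observed state. The value of later locks is thus unaffected by actions in the current lock. Consequently, every lock state has $\Gamma_s\ge-1/8$ in every round.

Put $u_s=F_s(-1/8,\dots,-1/8)$. Monotonicity gives $\pi_s(1|z)\ge u_s$ at every lock state. Let $r$ be the first round with $u_r<2/m$, which exists by consistency.

For $s<r$, each lock opens with probability at most $(1-2/m)^m<1/6$. At each of the $k$ gates, therefore,
$$\Gamma_s\le\frac34\cdot\frac16+\frac14-\frac12=-\frac18.\tag{7}$$
Monotonicity now gives $\pi_r(1|\text{gate }i)\le u_r<2/m$ for all $i\le k$. By (6),
$$D_\alpha(\pi_r)\ge k\log(m/2)-O(H)\ge H\log H-H\log\log H-O(H).\qquad∎$$

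### A.6 Proof of Theorem 3

Use the instance of Section A.5. By regularized dynamic programming [6], the maximizer of (3) plays $\pi(1|z)=\sigma(\Gamma(z)/\tau)$, where $\Gamma$ is its regularized gap. Choose $y>0$ with $\sigma(-y)=2/m$, and put $\tau_0=1/(8y)$.

The optimal regularized value of the remainder of a lock lies in $[0,1/8]$, because uniform play incurs no penalty. Hence $\Gamma\ge-1/8$ at lock states. For $\tau\ge\tau_0$ this gives $\pi(1|z)\ge2/m$, so a task has unregularized value below $1/6$. The instance consisting of one task, padded with idle steps, then gives the first alternative.

For $\tau<\tau_0$, multiply all rewards by $\tau/\tau_0$. This leaves the optimal policies unchanged, and the regularized maximizer becomes that of the unscaled instance with weight $\tau_0$. In that instance, action 0 at a gate has regularized Q-value exactly $1/2$. The regularized Q-value of action 1 is at most its unregularized one. Thus (7) holds, and $\pi(1|\text{gate }i)\le\sigma(-y)=2/m$. Equation (6) gives the second alternative. ∎

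## B Error Floor for Regularized Mirror Descent

### B.1 The Corridor Instance

Set
$$m=\Big\lceil\sqrt{8\log(1/\delta)}\Big\rceil\ge32,\quad N=m^2,\quad q=\frac{16}m,\quad\Delta=\frac1N,\quad g=\frac\Delta m,\quad\rho=2^{-m-1}.$$
The horizon is $N+m$. With probability $1-\rho$ the episode is idle. Otherwise it starts at the corridor state $(0,0)$. At $(i,c)$ with $i<N$, action $a$ has the following effect.

- With probability $1-q$, the next state is $(i+1,c+a)$.
- With probability $q$, the episode leaves the corridor. If $a=0$, it enters a state that pays $\Delta$. If $a=1$, it enters a task of $m$ steps, each of which pays $g$ for action 0 and nothing for action 1.

All states $(N,c)$ with $c\ge N/2$ are merged into the *vault*, which pays $g$ for action 0 and nothing for action 1. The other states $(N,c)$ pay $3g/4$ for either action. After these payments the episode idles, so every return lies in $[0,\Delta]$.

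The end of the corridor is reached with conditional probability $s=(1-q)^N\ge e^{-32m}$, whatever the actions. Hence $V^\star=\rho\big((1-s)\Delta+sg\big)$.

One optimal policy draws its corridor actions uniformly from the strings with at least $N/2$ ones, plays 0 in the task and the vault, and is uniform elsewhere. Its likelihood ratio to $\pi_0$ is at most $2^{m+1}$, and equals 1 on episodes that start idle. Thus $\kappa_0\le2$.

Any policy with $\pi(1|\text{vault})\ge1/4$ satisfies
$$V^\star-V^\pi\ge\frac{\rho sg}4\ge e^{-34m}\ge\exp\Big(-100\sqrt{\log(1/\delta)}\Big).\tag{8}$$

### B.2 Auxiliary Lemmas

We consider admissible runs of (4) in which every update is exact, except that the vault may be *skipped*, meaning that $Y_{r+1}=Y_r$ there. In this section $V_r$ and $Q_r$ denote regularized values. With $p=\pi_r(1|z)$,
$$V_r(z)=Q_r(z,0)+p\,\Gamma_r(z)-\tau f(p).$$

For any sequence $(x_r)$, define $\bar x_0=0$ and $\bar x_{r+1}=(1-\eta_r\tau)\bar x_r+\eta_rx_r$. This operation is linear and preserves inequalities. Let $t_r$ be its output on the constant sequence 1. Since $1-\tau t_{r+1}=(1-\eta_r\tau)(1-\tau t_r)$, we have
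$$\tau t_r\le1,\qquad0\le t_{r+1}-t_r\le1.$$
Outside the vault, $Y_r(z)=\bar Q_r(z,1)-\bar Q_r(z,0)$.

Let $\Phi(x_0,x_1)=x_0+f^*(x_1-x_0)$. Since $0\le\sigma\le1$, this function is nondecreasing in each argument. Adding a constant to both arguments adds the same constant to $\Phi$.

**Lemma 2 (Approximate Bellman Equation).** *At every state $z$ other than the vault, and in every round,*
$$0\le e_r(z):=\Phi\big(\bar Q_r(z,0),\bar Q_r(z,1)\big)-\bar V_r(z)\le\Delta.$$

*Proof.* Consider an exact update from $Y$ to $Y'$, and put $p=\sigma(Y)$ and $p'=\sigma(Y')$. By convexity, both of the following are nonnegative:
$$b_r=f^*(Y')-f^*(Y)-p(Y'-Y),\qquad b_r'=f^*(Y)-f^*(Y')-p'(Y-Y').$$
Let $I_r=(p'-p)\Gamma_r-\tau\big(f(p')-f(p)\big)$ be the one-step improvement. We substitute
$$\eta_r\Gamma_r=Y'-Y+\eta_r\tau Y,\qquad f(p)=pY-f^*(Y),\qquad f(p')=p'Y'-f^*(Y').$$
Since $(p'-p)(Y'-Y)=b_r+b_r'$, this gives
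$$\eta_rI_r=b_r+(1-\eta_r\tau)b_r'\ge b_r\ge0.$$

A skipped update has $I_r=0$. Backward induction over the steps thus gives $V_{r+1}(z)-V_r(z)\ge I_r(z)\ge0$ at every state. Since $V_0\ge0$, $V_r\le\Delta$ and $\eta_r\le1$, we obtain $\sum_rb_r\le\Delta$ at each state other than the vault.

At such a state, the same substitutions give
$$e_{r+1}-(1-\eta_r\tau)e_r=f^*(Y')-(1-\eta_r\tau)f^*(Y)-\eta_r\big(p\Gamma_r-\tau f(p)\big)=b_r.$$
As $e_0=0$, it follows that $0\le e_r\le\sum_{j<r}b_j\le\Delta$. ∎

Call round $r$ *late* if $gt_r\ge1/2$.

**Lemma 3 (The Vault Is Lost).** *Suppose the vault is skipped in every late round before $r$. Then $\pi_r(1|\text{vault})\ge1/4$. If $r$ is itself late, then also $\mathbb P^{\pi_r}(\text{vault})\le\delta$.*

*Proof.* The gap at the vault is always $-g$, so by induction $-gt_j\le Y_j(\text{vault})\le0$. Before round $r$, the vault is updated only in rounds $j$ with $gt_j<1/2$, and these satisfy $gt_{j+1}\le1/2+g\le1$. Hence, for all $j\le r$,
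$$Y_j(\text{vault})\ge-1,\qquad\pi_j(1|\text{vault})\ge\frac14,\qquad V_j(\text{vault})\le\frac{3g}4.$$
This proves the first claim. It also shows that $\bar V_r(N,c)$ is nonincreasing in $c$, because states whose actions have identical effects keep the uniform policy and incur no penalty.

In the corridor,
$$\bar Q_r((i,c),0)=q\Delta t_r+(1-q)\bar V_r(i+1,c),$$
$$\bar Q_r((i,c),1)=q\bar V_r(\text{task})+(1-q)\bar V_r(i+1,c+1).$$
We claim that
$$\bar V_r(i,c+1)\le\bar V_r(i,c)+(N-i)\Delta\qquad(0\le c<i\le N).\tag{9}$$
This holds for $i=N$. Suppose it holds for $i+1$. Replacing $c$ by $c+1$ then increases each of the two action values at level $i$ by at most $(N-i-1)\Delta$. The same is true of $\Phi$ applied to them, and Lemma 2 adds at most $\Delta$. This proves (9).

Now let $r$ be late. Applying the lower bound in Lemma 2 at each step of the task gives
$$\bar V_r(\text{task})\le m\big(gt_r+f^*(-gt_r)\big)=\Delta t_r-m\int_0^{gt_r}\sigma(-y)\,dy\le\Delta t_r-\frac m8,$$
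because $\sigma(-y)\ge1/4$ on $[0,1/2]$. Together with (9), this shows that every corridor state satisfies
$$Y_r(i,c)\le-\frac{qm}8+N\Delta=-1.$$

Thus every corridor action equals 1 with conditional probability at most $1/4$. Stochastic domination and Hoeffding's inequality give
$$\mathbb P^{\pi_r}(\text{vault})\le\Pr\big[\mathrm{Bin}(N,1/4)\ge N/2\big]\le e^{-N/8}\le\delta.\qquad∎$$

### B.3 Proof of Theorem 4 and Corollary 1

For the theorem, use exact gaps everywhere, except that $\widehat\Gamma_r(\text{vault})=\tau Y_r(\text{vault})$ in late rounds. By (4), this skips the vault. The estimate lies in $[-g,0]$ because $\tau t_r\le1$, so its error is at most $g\le1$. By Lemma 3, the on-policy squared error is at most $\delta$ in late rounds. It is zero in all other rounds. Lemma 3 and (8) give the suboptimality bound.

For the corollary, Lemma 3 applies up to and including the first late round in which some agent visits the vault. Until then, each trajectory collected in a late round visits the vault with conditional probability at most $\delta$. By a union bound, such a visit ever occurs with probability at most $MT\delta=1/2$. If none occurs, (8) holds for every iterate. ∎

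## C Proof of Proposition 1

A mixture of the trajectory laws of two policies is the trajectory law of a history-dependent policy, namely the one that plays the mixture's conditional action probabilities. The set of trajectory laws is therefore convex and compact, and $V^\pi$ is linear on it. The objective is upper semicontinuous and finite at $\pi_0$. A maximizer $\pi$ thus exists, and $\mathbb P^\pi$ is positive on the support of $\mathbb P^{\pi_0}$.

The derivative of the objective at $\mathbb P^\pi$ in the direction $\mathbb P^\star-\mathbb P^\pi$ is nonpositive. That is,
$$\frac{V^\star-V^\pi}\tau+\mathbb E^{\pi^\star}\left[\frac{d\mathbb P^{\pi_0}}{d\mathbb P^\pi}\right]\le1.$$
Both terms are nonnegative, so each is at most one. The first gives $V^\star-V^\pi\le\tau$.

Now write
$$\frac{d\mathbb P^\star}{d\mathbb P^\pi}=\frac{d\mathbb P^\star}{d\mathbb P^{\pi_0}}\cdot\frac{d\mathbb P^{\pi_0}}{d\mathbb P^\pi}.$$
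Bounding the first factor by its maximum gives the bound on $D_2$. The Cauchy–Schwarz inequality gives $\mathbb E^{\pi^\star}\big[(d\mathbb P^\star/d\mathbb P^\pi)^{1/2}\big]\le\sqrt{\kappa_0}$, which is the bound on $D_{3/2}$. The statement about events is (1) with $\alpha=3/2$. ∎
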